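# When Are Bayesian Bands for Sign-Restricted VARs Confidence Bands up to a Constant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Credible bands for sign-restricted structural vector autoregressions (SVARs) are not confidence bands, even in large samples. This paper determines how large the discrepancy can be under the uniform prior on rotations. Consider a stationary VAR with restrictions on one shock. Suppose that the restrictions fix the sign of the shock and either stop at the lag length or satisfy a constraint qualification. Then, over any fixed range of horizons, the credible bands stretched by a constant are asymptotically valid simultaneous confidence bands, uniformly on compact parameter sets. With Gaussian errors, no valid band has expected length of smaller order. Both statements hold throughout the transition from set to point identification.

If the restrictions can hold strictly and the response is not identically zero, the smallest factor that works for all $n$-variable models and all bands of credibility $1-\gamma$ is $2\coth^2\{\ln(1/\gamma)/(2n-2)\}-1$. Under point identification, no factor depending only on $n$ and $\gamma$ works. With restrictions on two shocks and $n\ge3$, no factor need exist: the identified set and the posterior on it can be nearly arbitrary. (JEL: C11, C32)

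KEY WORDS: Bayesian Inference, Frequentist Coverage, Set Identification, Sign Restrictions, Structural VARs.

## 1 Introduction

Since Faust (1998), Canova and De Nicoló (2002), and Uhlig (2005), sign restrictions have become a standard way to identify macroeconomic shocks. Most applications are Bayesian and place a uniform prior on the rotation that turns forecast errors into structural shocks. The data never override this prior. Moon and Schorfheide (2012) showed that credible intervals in set-identified models eventually lie inside the identified set, so they miss some admissible values almost always. Granziera, Moon, and Schorfheide (2018), henceforth GMS, constructed valid frequentist bands and found them much wider than the Bayesian bands in a monetary application.

This leaves the reader of a Bayesian band with a question. Does the band carry any frequentist guarantee, or can admissible responses lie arbitrarily many band widths away? We answer it with four results.

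First, when one shock is restricted, the discrepancy is bounded (Theorem 1). Stretching the credible bands by a constant gives uniformly valid simultaneous confidence bands. With Gaussian errors, their length is of optimal order along every parameter sequence. We require a compact set of stationary VARs, bounded horizons, restrictions that distinguish the shock from its negative, and a qualification that is automatic when no restricted horizon exceeds the lag length. The identified set may be a point, its bounds may be discontinuous, and the response may have zero asymptotic variance.

Second, when the restrictions can hold strictly, as GMS assume, we find the best constant for nonzero responses in closed form (Theorem 2). It depends only on the credibility level and the number of variables $n$, and it grows like $n^2$. We also find the sharp condition under which a credible band establishes the sign of the whole identified set.

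Third, tight identification does not close the gap (Theorem 3). There are point-identified bivariate VARs in which the required factor is as large as one likes.

Fourth, with two restricted shocks and $n\ge3$, the guarantee disappears (Theorem 4). On open sets of reduced forms, the identified set can approximate any finite subset of the feasible range, and the posterior can give its points any weights.

The constant in Theorem 1 is not explicit, and the sharp constants in Theorem 2 are large. The results therefore describe what Bayesian output does and does not establish. They do not replace a direct frequentist computation.

Several papers restore frequentist validity by reporting something other than the marginal posterior of a response. Gafarov, Meier, and Montiel Olea (2018, 2025) use the delta method and projection. Kline and Tamer (2016), Chen, Christensen, and Tamer (2018), and Giacomini and Kitagawa (2021) use posterior draws to make statements about the identified set. Müller and Norets (2016) choose the prior so that coverage holds. We keep both the customary prior and the customary bands.

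That prior has itself been debated. Baumeister and Hamilton (2015) show that it is informative about individual responses. Arias, Rubio-Ramírez, and Waggoner (2025) defend it for joint inference. Inoue and Kilian (2020) argue that it matters little under tight identification, a setting for which Lanne, Luoto, and Rybarczyk (2026) and Read and Zhu (2026) design samplers. We know of no earlier bound on the discrepancy that holds across identification schemes or across degrees of identification.

Two ideas are borrowed. Inflating credible sets by a constant is common in Bayesian nonparametrics; see Szabó, van der Vaart, and van Zanten (2015). Our main tool is the inequality of Brudnyi and Ganzburg (1973): a polynomial that is small on a fixed share of a convex body is small on all of it. The sharp constant adapts their argument to the sphere. The main new step is to compare the posterior with the uniform distribution on a convex body, even when the probability that the restrictions hold tends to zero.

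Section 2 sets up the model, and Section 3 explains how to read a reported band. Section 4 states the results, Section 5 gives extensions, and Section 6 concludes. Proofs are in the Appendix.

We write $\mathbb S$ for the unit sphere in $\mathbb R^n$, $n\ge2$, and $\sigma$ for the uniform probability on it. The vector $e_i$ is the $i$th coordinate vector, $\|\cdot\|$ is the Euclidean or operator norm, and $|I|$ is the Lebesgue measure of $I\subset\mathbb R$. The notation $x\gg0$ means that every entry of $x$ is positive.

## 2 General Setup and Illustrative Example

### 2.1 Sign Restrictions and the Identified Set

We observe $T$ periods of
$$
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+\Sigma_{tr}\Omega\epsilon_t ,
$$
where $\epsilon_t$ has identity covariance, $\Sigma_{tr}$ is the Cholesky factor of the forecast error covariance $\Sigma$, and $\Omega$ is orthogonal. The reduced form is $\rho=(A_1,\dots,A_p,\Sigma_{tr})\in\mathbb R^m$, with true value $\rho_0$.

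Let $q$ be the first column of $\Omega$. The responses to the first shock at horizon $h$ are $C_h\Sigma_{tr}q$, where $C_0=I$ and $C_h=\sum_{l=1}^{\min(h,p)}A_lC_{h-l}$. The sign restrictions and the object of interest are
$$
\Phi(\rho)'q\ge0,\qquad \Phi=[\phi_1,\dots,\phi_r],\qquad \theta(\rho,q)=\phi_\theta(\rho)'q .
$$
We fix a maximal horizon $\bar h$ and call any linear combination of responses at horizons up to $\bar h$ a *response*. The entries of $\Phi$ and $\phi_\theta$ are polynomials in $\rho$, and those of $\phi_\theta$ have degree at most $\bar h+1$. The identified sets are
$$
F^q(\rho)=\{q\in\mathbb S:\Phi(\rho)'q\ge0\},\qquad F^\theta(\rho)=\{\theta(\rho,q):q\in F^q(\rho)\}.
$$
The restrictions are *strictly feasible* at $\rho$ if $\Phi(\rho)'q\gg0$ for some $q$. By Gordan's theorem, this is Assumption 1(i) of GMS.

### 2.2 Bayesian Bands

Let $\Pi_T^0$ be the posterior of $\rho$ when no restrictions are imposed. The usual algorithm draws $\rho$ from $\Pi_T^0$ and $q$ from $\sigma$, and keeps the pair if it satisfies the restrictions. The resulting posterior is
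$$
\Pi_T(d\rho,dq)\ \propto\ \mathbf 1\{q\in F^q(\rho)\}\,\Pi_T^0(d\rho)\,\sigma(dq).\tag{1}
$$
Fix $\gamma\in(0,1)$. A *credible band* for $\theta$ is an interval $I=[l,u]$ with posterior probability at least $1-\gamma$. Equal-tailed and shortest intervals are the leading examples. If $I$ has midpoint $z$ and half-width $w$, its stretch by $\kappa\ge1$ is
$$
I^\kappa=[z-\kappa w,\ z+\kappa w].
$$
Note that $I\subset J$ implies $I^\kappa\subset J^\kappa$.

### 2.3 A Bivariate Example

Take the VAR(0) of GMS with $\Sigma=I_2$, in which a demand shock raises inflation and output. Then $q=(\cos\varphi,\sin\varphi)'$ with $\varphi\in[0,\pi/2]$, and the inflation response $\cos\varphi$ has identified set $[0,1]$. In large samples the posterior of $\varphi$ is uniform. The shortest 90% band is $[0.156,1]$, and stretching it by 1.38 covers the identified set.

A finite stretch suffices because the admissible values of $q$ form an arc. Every admissible value is joined to the bulk of the posterior, and a cosine cannot be nearly constant on most of an arc while changing sharply on the rest.

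With lags and further restrictions, the arc can shrink to a point. Sampling error then determines the shape of the posterior, and a response varies because of both $\rho$ and $q$. Theorem 1 shows that a finite stretch still suffices.

## 3 Reading a Reported Band

Define
$$
\kappa_n(\gamma)=2\Big(\frac{1+\lambda}{1-\lambda}\Big)^2-1,\qquad \lambda=\gamma^{1/(n-1)}.\tag{2}
$$
Let $t_n(\gamma)$ be the square root of the $2\gamma/(1+\gamma)$ quantile of the $\mathrm{Beta}\big(\frac{n-1}2,\frac12\big)$ distribution.

Suppose that one shock is restricted, the restrictions are strictly feasible, $\phi_\theta\ne0$, and the sample is large. Theorem 2 justifies two statements about a reported band $I=[l,u]$:

1. The identified set lies in $I^{\kappa_n(\gamma)}$.
2. If $l>0$ and $l/u>t_n(\gamma)$, every value in the identified set is positive.

Neither statement uses the data or the list of restrictions. Neither constant can be lowered for shortest bands.

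**Table 1: Sharp Constants (Rounded)**

| $n$ | $\kappa_n$, 90% band | $t_n$, 90% band | $\kappa_n$, 68% band | $t_n$, 68% band |
|---|---|---|---|---|
| 2 | 2.0 | 0.28 | 6.5 | 0.69 |
| 3 | 6.4 | 0.57 | 25.0 | 0.86 |
| 4 | 13.9 | 0.71 | 55.8 | 0.91 |
| 6 | 38.1 | 0.82 | 154 | 0.95 |

For large $n$, $\kappa_n(\gamma)\sim8n^2/\ln^2(1/\gamma)$. In a six-variable VAR, a 68% band establishes the sign of a response on its own only if its endpoints differ by about 5% or less.

## 4 Large Sample Analysis

### 4.1 Assumptions

Let $\mathcal R$ be a compact set of stationary reduced forms with nonsingular $\Sigma$.

**Assumption 1.**

(i) There is $\eta>0$ such that, for each $\rho\in\mathcal R$, some $q\in F^q(\rho)$ has $\max_j\phi_j(\rho)'q\ge\eta$.

(ii) For each $\rho\in\mathcal R$ and $q\in F^q(\rho)$, there is a direction in $\mathbb R^m\times\mathbb R^n$ along which every restriction $\phi_j(\rho)'q$ that equals zero has a positive derivative.

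Condition (i) says that the restrictions tell some admissible shock from its negative. Condition (ii) says that binding restrictions can be relaxed by moving $\rho$ and $q$ together. Strict feasibility requires that this be possible by moving $q$ alone.

**Lemma 1.** *Assumption 1 holds if the restrictions are strictly feasible throughout $\mathcal R$. Moreover, condition (i) holds if $F^q(\rho)\neq\emptyset$ and $\Phi(\rho)$ has rank $n$ throughout $\mathcal R$. Condition (ii) holds at every reduced form if the restrictions assign signs to distinct variable–horizon pairs with horizons at most $p$.*

The second assumption concerns only the unrestricted VAR. Put $\zeta=\sqrt T(\rho-\rho_0)$.

**Assumption 2.** Uniformly in $\rho_0\in\mathcal R$, the law of $\zeta$ under $\Pi_T^0$ is within total variation distance $o_p(1)$ of $N(Z_T,\Lambda_T)$, where $Z_T$, $\Lambda_T$, and $\Lambda_T^{-1}$ are $O_p(1)$. In addition, $\int\|\zeta\|^{n+1}d\Pi_T^0=O_p(1)$.

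Consider the prior $p(A,\Sigma)\propto\det(\Sigma)^{-(n+1)/2}$ used by GMS, and let $X$ be the regressor matrix. Given $\Sigma$, the slopes are exactly normal around least squares, with covariance $(X'X)^{-1}\otimes\Sigma$. By Bartlett's decomposition, $\Sigma_{tr}=\hat\Sigma_{tr}W^{-1}$, where $W$ is triangular with independent scaled normal and chi entries. The free entries of $\sqrt T(W^{-1}-I)$ converge to a nonsingular normal law, in total variation and in moments.

Assumption 2 therefore holds whenever $\sqrt T(\hat\rho-\rho_0)$, $X'X/T$, and $(X'X/T)^{-1}$ are uniformly $O_p(1)$. The errors need not be Gaussian or homoskedastic.

### 4.2 Validity and Optimality up to a Constant

For $s\ge1$ define
$$
K_s=\{q\in\mathbb S:\phi_j(\rho_0)'q\ge-s/\sqrt T\text{ for all }j\},
$$
$$
\Theta_T(s)=\{\theta(\rho,q):\|\rho-\rho_0\|\le s/\sqrt T,\ q\in K_s\}.
$$
The set $\Theta_T(s)$ contains $F^\theta(\rho_0)$. Let $\Delta_T(\rho_0)$ be the diameter of $\Theta_T(1)$. It measures how far the response can move when the reduced form and the restrictions are both perturbed on the scale of sampling error.

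**Theorem 1.** *Suppose that one shock is restricted and Assumptions 1 and 2 hold. Fix $\alpha,\gamma\in(0,1)$ and $s\ge1$. There is $\kappa<\infty$ such that, for all large $T$ and all $\rho_0\in\mathcal R$, statements (i) and (ii) hold simultaneously for all responses with probability at least $1-\alpha$.*

*(i) Every credible band $I$ satisfies $F^\theta(\rho_0)\subset\Theta_T(s)\subset I^\kappa$.*

*(ii) Equal-tailed and shortest bands satisfy $\kappa^{-1}\Delta_T(\rho_0)\le|I|\le\kappa\Delta_T(\rho_0)$.*

*(iii) Suppose also that the errors are i.i.d. Gaussian and the initial values are fixed. Let $CS_T$ be any confidence set for a given response such that, for some neighborhood $\mathcal R^+$ of $\mathcal R$,*
$$
\liminf_{T\to\infty}\ \inf_{\rho\in\mathcal R^+}\ \inf_{\theta\in F^\theta(\rho)}P_\rho\{\theta\in CS_T\}\ge1-\alpha .
$$
*Then there is $c>0$ such that $E_{\rho_0}|CS_T|\ge c\,\Delta_T(\rho_0)$ for all large $T$ and all $\rho_0\in\mathcal R$.*

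Part (iii) holds at each $\rho_0$, not only at the least favorable one. The ordinary Bayesian algorithm thus finds the correct order of frequentist uncertainty without knowing whether the model is set identified, point identified, or in between.

For large $s$, $\Theta_T(s)$ contains the projection band of Gafarov, Meier, and Montiel Olea (2025) with high probability. That band is therefore also wider than the Bayesian band by at most a stochastically bounded factor.

The constant $\kappa$ depends on $\alpha$, $\gamma$, $s$, $\bar h$, the restrictions, $\mathcal R$, and the bounds in Assumption 2. Any sequence $\kappa_T\to\infty$, however slow, gives uniform coverage tending to one.

### 4.3 The Sharp Constant

Under strict feasibility, the posterior of $q$ tends to the uniform law on $F^q(\rho_0)$. The next lemma describes this limit.

**Lemma 2.** *Let $q$ be uniform on the intersection $F$ of $\mathbb S$ with a closed convex cone that has nonempty interior. Let $\phi\ne0$, and suppose that $\phi'q$ lies in $[l,u]=[z-w,z+w]$ with probability at least $1-\gamma$.*

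*(i) Every $q_0\in F$ satisfies $|\phi'q_0-z|<\kappa_n(\gamma)w$.*

*(ii) If $l>0$ and $l/u>t_n(\gamma)$, then $\phi'q_0>0$ for every $q_0\in F$.*

**Theorem 2.** *Suppose that one shock is restricted and Assumption 2 holds. Suppose also that, throughout $\mathcal R$, the restrictions are strictly feasible and $\phi_\theta\ne0$.*

*(i) With probability tending to one uniformly on $\mathcal R$, every credible band satisfies $F^\theta(\rho_0)\subset I^{\kappa_n(\gamma)}$.*

*(ii) Fix $t\in(t_n(\gamma),1)$. With probability tending to one uniformly on $\mathcal R$, the existence of a credible band with $l\ge tu$ implies $F^\theta(\rho_0)\subset(0,\infty)$.*

*(iii) Both constants are sharp for shortest bands. If a smaller constant is used in (i) or (ii), there is a Gaussian VAR(1) with $n$ strictly feasible sign restrictions in which the conclusion fails with probability tending to one. For equal-tailed bands, the best factor in (i) lies between $\kappa_n(\gamma/2)$ and $\kappa_n(\gamma)$.*

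Theorem 2 places no limit on the number of restrictions or on their horizons.

### 4.4 Point Identification

When the identified set is a point, the prior has no room to act in the population. One might expect the credible band to be an approximate confidence band in that case. It need not be, and the required stretch can exceed $\kappa_n(\gamma)$ by any amount.

**Theorem 3.** *Use the prior of Section 4.1. For any $\gamma\in(0,1)$, $\kappa\ge1$, and $\delta>0$, there is a stationary Gaussian bivariate VAR($p$), with sign restrictions on one shock at horizons up to $p$, that has the following properties. Assumption 1 holds at $\rho_0$, and $F^q(\rho_0)$ is a single point. For one impact response, the equal-tailed and shortest bands satisfy*
$$
\limsup_{T\to\infty}P_{\rho_0}\{F^\theta(\rho_0)\subset I^\kappa\}\le\delta .
$$

In the example, more binding restrictions push $q$ in one direction than in the other. The posterior settles at a distance of order $T^{-1/2}$ from the truth, and adding restrictions concentrates it there. The constant in Theorem 1 therefore cannot be a function of $n$, $\alpha$, and $\gamma$ alone.

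### 4.5 Two Restricted Shocks

Now let $q_1,q_2$ be the first two columns of a uniformly distributed $\Omega$. Require that shock $i$ weakly raise variable $i$ at horizons $1,\dots,p$, for $i=1,2$. Let $\theta$ be the vector of impact responses of the first $k$ variables to the first shock.

**Theorem 4.** *Let $1\le k\le n-2$, and let $x_1,\dots,x_N$ be distinct points in the open unit ball of $\mathbb R^k$. There is a lag length $p$, depending only on $n$ and $N$, with the following property. For every probability vector $\pi\gg0$ and every small $\delta>0$, there is a nonempty open set of reduced forms, all with $\sum_h\|A_h\|\le\frac12$ and $\|\Sigma_{tr}-I\|\le\frac12$, on which:*

*(i) $F^\theta$ lies in the union of the $\delta$-balls around the $x_i$, and each ball contains a value of $\theta$ at which all restrictions hold strictly;*

*(ii) under Assumption 2, the posterior probability of the $i$th ball converges in probability to a number within $\delta$ of $\pi_i$.*

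Finite sets approximate all compact subsets of the ball, and their weights approximate all distributions on those subsets.

For example, take $n=3$, $x_1=\frac12$, $x_2=-\frac12$, and $\pi_2$ small. The equal-tailed and shortest bands are arbitrarily narrow intervals near $\frac12$, yet a response near $-\frac12$ fits the data equally well. The restrictions and the compact parameter set stay fixed as $\delta\to0$. Hence neither Theorem 1 nor Theorem 2 extends to two shocks.

Examples of nonconvex identified sets are known; see Giacomini and Kitagawa (2021). Theorem 4 shows that there is essentially no restriction on their shape. It also qualifies the remark in GMS that their results carry over to several shocks. Their coverage theorems are not at issue, but their Lemma 1, which says that the identified set is an interval, does not carry over.

## 5 Extensions

**Variance Decompositions and Other Priors.** A forecast error variance share has the form $q'M(\rho)q/D(\rho)$, where $M$ and $D$ are polynomial and $D$ is positive on $\mathcal R$. Theorem 1 holds for such a share. In Lemma B3, use the polynomial $b'Mb-zD\|b\|^2$, which equals $D\cdot(\theta-z)$ on the sphere. Theorem 1 also holds for any prior whose density relative to the benchmark is bounded above and away from zero, since only the constant in Lemma B4 changes.

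**Unit Roots.** Let $H<p$ be the last restricted horizon. Split $X$ into the first $H$ lags $X_1$ and the rest $X_2$, and let $M_2$ be the residual projection for $X_2$. The proof of coverage uses the rate $\sqrt T$ only for the parameters in $\Phi$. Replace the other coordinates of $\zeta$ by $(A-A_0)X'X_2(X_2'X_2)^{-1/2}$, where $A=[A_1,\dots,A_p]$ has true value $A_0$. Responses remain polynomials of the same degree in $\zeta$.

Under Assumption 1 and the prior of Section 4.1, the inclusion $F^\theta(\rho_0)\subset I^\kappa$ therefore does not require stationarity. It suffices that $X_1'M_2X_1/T$, its inverse, $\sqrt T(\hat\Sigma-\Sigma)$, and the Wald statistic for $A$ are uniformly $O_p(1)$. The first two conditions are the lag-augmentation property studied by Dolado and Lütkepohl (1996).

**Finitely Many Draws.** Identified sets are often approximated by the range of $N$ independent accepted draws at a fixed $\rho$; see Montiel Olea and Nesbit (2021). The probability left outside this range has a $\mathrm{Beta}(2,N-1)$ distribution. Let $\gamma_N$ be its $1-\alpha$ quantile. Under the conditions of Lemma 2, the range stretched by $\kappa_n(\gamma_N)$ contains the whole identified set with probability at least $1-\alpha$.

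**Changing the Prior.** The failure in Theorem 4 can be removed in the population by another prior. Let $F$ be the set of admissible first columns, for any number of restricted shocks, and suppose that it lies in no affine hyperplane. Following Kiefer and Wolfowitz (1960), choose the distribution on $F$ that maximizes $\det\mathrm{Var}(q)$. Shifting mass toward $q_0\in F$ gives the first-order condition
$$
(q_0-Eq)'\,\mathrm{Var}(q)^{-1}(q_0-Eq)\le n .
$$
So every admissible value of $\phi'q$ is within $\sqrt n$ standard deviations of the mean. No prior achieves a smaller constant for all $\phi$: the left side averages to $n$, and a singular variance admits no finite constant.

## 6 Conclusion

With one restricted shock and under Assumptions 1 and 2, Bayesian and frequentist uncertainty agree up to a constant at every degree of identification. Under strict feasibility the constant is known exactly, and it is large in VARs of ordinary size. Tight identification does not bring it down to one. Once a second shock is restricted, a narrow credible band is by itself no evidence of a narrow identified set.

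# Technical Appendix

We identify $\rho$ with $\zeta=\sqrt T(\rho-\rho_0)$ and write
$$
\mathcal A=\{(\zeta,q):q\in F^q(\rho)\},\qquad D_s=\{\|\zeta\|\le s\}\times K_s,\qquad V=\sigma(K_1)>0 .
$$
Let $\mu$ be the product of Lebesgue measure in $\zeta$ and $\sigma$. The number $V$ may tend to zero with $T$. Constants and thresholds for "large $T$" do not depend on $\rho_0\in\mathcal R$.

## A Proofs of Main Results

### A.1 Proof of Lemma 1

Under strict feasibility, $\max_{q\in\mathbb S}\min_j\phi_j(\rho)'q$ is continuous and positive on $\mathcal R$, which gives (i). If $\Phi(\rho)'q^*\gg0$, the direction $(0,q^*)$ gives (ii).

If $\Phi$ has rank $n$ on $\mathcal R$, then $\|\Phi'q\|$ is bounded away from zero on $\mathcal R\times\mathbb S$. Its entries are nonnegative for admissible $q$, which gives (i).

Finally, let $b_h=C_h\Sigma_{tr}q$. The vector $b_0$ is nonzero and is an invertible linear function of $q$. For $1\le h\le p$, $b_h$ equals $A_hb_0$ plus terms free of $A_h,\dots,A_p$. The derivative of $(q,A_1,\dots,A_p)\mapsto(b_0,\dots,b_p)$ is thus block triangular and surjective. All restricted responses can therefore be moved in their prescribed directions at once. $\square$

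### A.2 Proof of Theorem 1

Work on the event of Lemma B4, with its constant $C_1$. Enlarge $s$ so that $C_1/s<\min\{\gamma/2,(1-\gamma)/2\}$.

**Part (i).** Let $I$ be a credible band, and let $E$ be the subset of $D_s$ on which $\theta\in I$. Then $\Pi_T(E)\ge(1-\gamma)/2$. For large $T$, Lemma B4 gives
$$
\mu(E)\ge\frac{1-\gamma}{4C_1}\,V .
$$
Lemma B3 yields $\Theta_T(s)=\theta(D_s)\subset I^\kappa$. Neither the event nor $\kappa$ depends on the response or the band.

**Part (ii).** The lower bound follows from (i). Since $\Pi_T(D_s)>1-\gamma/2$, the equal-tailed band lies in the convex hull of $\Theta_T(s)$, and the shortest band is no longer. Lemma B3 with $E=D_1$ bounds the diameter of $\Theta_T(s)$ by a constant times $\Delta_T(\rho_0)$. Increase $\kappa$ if necessary.

**Part (iii).** Take $s_0$ and $c_0$ from Lemma B2, and put $S=\theta(\mathcal A\cap D_{s_0})$. These sets form a semialgebraic family indexed by $(\rho_0,T^{-1/2})$. The members of such a family have a uniformly bounded number of connected components (Bochnak, Coste, and Roy, 1998). So $S$ is a union of at most $N_0$ intervals.

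One of these intervals has a preimage in $D_{s_0}$ of measure at least $c_0V/N_0$. By Lemma B3, $|S|\ge c_1\Delta_T(\rho_0)$ for some $c_1>0$.

Each $x\in S$ lies in $F^\theta(\rho)$ for some $\rho$ with $\|\rho-\rho_0\|\le s_0/\sqrt T$. Thus $P_\rho\{x\in CS_T\}\ge(1-\alpha)/2$ for large $T$. The regressors have bounded second moments near $\mathcal R$, so the Kullback–Leibler divergence satisfies $KL(P_\rho,P_{\rho_0})\le CT\|\rho-\rho_0\|^2\le Cs_0^2$. For any event $B$,
$$
KL(P_\rho,P_{\rho_0})\ge P_\rho(B)\ln\{1/P_{\rho_0}(B)\}-\ln2 .
$$
Hence $P_{\rho_0}\{x\in CS_T\}\ge c_2>0$ for all $x\in S$. Integrating over $x$, as in Pratt (1961), gives $E_{\rho_0}|CS_T|\ge c_1c_2\Delta_T(\rho_0)$. $\square$

### A.3 Proof of Lemma 2

Put $d=n-1$. The law of $\phi'q$ has no atoms, so $w>0$. Fix $q_0\in F$ and write
$$
q=q_0\cos\psi+v\sin\psi,\qquad v\perp q_0,\quad\|v\|=1,\quad0\le\psi<\pi .
$$
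In these coordinates $\sigma$ has density proportional to $\sin^{d-1}\psi$. By convexity, the admissible $\psi$ for each $v$ form an interval starting at zero. For some $v$, this interval has length $\bar\psi\in(0,\pi]$ and the band has conditional probability at least $1-\gamma$. Fix such a $v$.

**Part (i).** Let $f(\psi)=\phi'q-z$ and $E=\{\psi\in[0,\bar\psi]:|f(\psi)|\le w\}$.

*Step 1: the length of $E$.* Let $g$ be the increasing rearrangement of $x\mapsto\sin(\bar\psi x)$ on $[0,1]$. It is nonnegative. It is also concave, because the length of a superlevel set of a concave function is concave in the level. Thus $g(ax)\ge ag(x)$ for $a\in[0,1]$, and
$$
\int_0^ag^{d-1}\ge a^d\int_0^1g^{d-1}.
$$
So a set occupying a fraction $a$ of $[0,\bar\psi]$ has conditional probability at least $a^d$. Applied to the complement of $E$, this gives $|E|\ge\ell:=(1-\lambda)\bar\psi$.

*Step 2: interpolation.* For $i=1,2,3$, let $\psi_i$ be the smallest point of $E$ with $|E\cap[0,\psi_i]|=(i-1)\ell/2$. Put $\psi_i^*=\lambda\bar\psi+(i-1)\ell/2$. Then
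$$
\psi_i\le\psi_i^*\le\pi,\qquad|\psi_i-\psi_j|\ge|\psi_i^*-\psi_j^*| .
$$
The function $f$ is a trigonometric polynomial of degree one, and $\sin(x/2)$ increases on $[0,\pi]$. Interpolating $f$ at the $\psi_i$ gives
$$
|f(0)|\le w\sum_{i}\prod_{j\ne i}\frac{\sin(\psi_j/2)}{\sin(|\psi_i-\psi_j|/2)}
\le w\sum_{i}\prod_{j\ne i}\frac{\sin(\psi_j^*/2)}{\sin(|\psi_i^*-\psi_j^*|/2)} .
$$
The last sum is the value at zero of the interpolant that equals $1,-1,1$ at $\psi_1^*,\psi_2^*,\psi_3^*$. That interpolant is $2\sin^2\{(\psi-\psi_2^*)/2\}/\sin^2(\ell/4)-1$. Therefore
$$
|f(0)|\le w\left[2\,\frac{\sin^2\{(1+\lambda)\bar\psi/4\}}{\sin^2\{(1-\lambda)\bar\psi/4\}}-1\right]<\kappa_n(\gamma)\,w ,
$$
since $\sin(x)/x$ is strictly decreasing on $(0,\pi)$.

**Part (ii).** Suppose that $l>0$ and that $\phi'q$ takes a nonpositive value on $F$. As $F$ is connected, we may take $q_0$ with $\phi'q_0=0$. On the chosen arc, $\phi'q=a\sin\psi$ with $a\ge l$. Put
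$$
G(y)=\int_0^y\frac{t^{d-1}}{\sqrt{1-t^2}}\,dt,\qquad x=\min(u/a,1),\qquad y=l/a\ge xl/u .
$$
The initial arc $[0,\arcsin y)$ has weight $G(y)$ and lies outside the band. The band has weight at most $2\{G(x)-G(y)\}$. Hence $\gamma\ge G(y)/\{2G(x)-G(y)\}$, that is,
$$
G(y)/G(x)\le2\gamma/(1+\gamma).
$$
The power series of $G$ has nonnegative coefficients, so $\ln G(e^t)$ is convex in $t$. It follows that
$$
\frac{G(l/u)}{G(1)}\le\frac{G(xl/u)}{G(x)}\le\frac{2\gamma}{1+\gamma}.
$$
The left side is the $\mathrm{Beta}(d/2,1/2)$ distribution function at $(l/u)^2$. Thus $l/u\le t_n(\gamma)$. $\square$

### A.4 Proof of Theorem 2

**Parts (i) and (ii).** Let $\mathcal L(\rho)$ be the law of $\theta(\rho,q)$ for $q$ uniform on $F^q(\rho)$. Strict feasibility implies that $\sigma(F^q(\rho))>0$ and that no $\phi_j$ vanishes. By dominated convergence, the indicator of $F^q(\rho)$ is continuous in $\rho$ as an element of $L^1(\sigma)$. So $\mathcal L(\rho)$ is weakly continuous near $\mathcal R$. By (1) and Assumption 2, the posterior of $\theta$ is within Prokhorov distance $o_p(1)$ of $\mathcal L(\rho_0)$, uniformly.

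Suppose that (i) fails. Then there are $\rho_i\to\rho$, admissible $q_i\to q$, laws $\mathcal L_i\to\mathcal L(\rho)$, and intervals $I_i$ with $\mathcal L_i(I_i)\ge1-\gamma$ whose stretches miss $\theta(\rho_i,q_i)$. Intersect the $I_i$ with a fixed bounded interval whose interior contains the support of $\mathcal L(\rho)$, and pass to a limit $I$. Then $\mathcal L(\rho)(I)\ge1-\gamma$ and $|\theta(\rho,q)-z|\ge\kappa_n(\gamma)w$. This contradicts Lemma 2(i).

If (ii) fails, the same argument gives an admissible $q$ with $\theta(\rho,q)\le0$ and a limit interval with $l\ge tu$. Since $u>l$ and $t<1$, we have $l>0$. This contradicts Lemma 2(ii).

**Part (iii).** Any cone $\{q:Rq\ge0\}$ with $R$ invertible is generated by sign restrictions at horizon one in the VAR(1) with $\Sigma=I$ and $A_1=\tau R$, for small $\tau>0$. Let $\theta=e_1'q$.

We use the following fact. Suppose that a law has a unique shortest band, and that every enlargement of it on both sides has larger probability. Then shortest bands converge under weak convergence to this law, because any limit point has enough probability and no greater length.

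*The stretch factor.* Take a simplex of points $(x,y)\in\mathbb R\times\mathbb R^{n-2}$, with apex $(-(1+\lambda)/2,0)$ and base in the plane $x=(1-\lambda)/2$. Use the cone generated by the vectors $(1,\delta x,\delta^2y)$. As $\delta\to0$, the law of $(x,y)$ tends to the uniform law on the simplex, and $2(1-\theta)/\delta^2\to x^2$ uniformly.

In the limit, $x+(1+\lambda)/2$ has distribution function $t^{n-1}$ on $[0,1]$. So $x^2$ lies in $J=[0,(1-\lambda)^2/4]$ with probability $1-\gamma$. The density of $x^2$ is larger everywhere on $J$ than anywhere outside, so $J$ is the unique shortest band.

At the apex, $x^2=(1+\lambda)^2/4$, which is exactly $\kappa_n(\gamma)$ half-widths from the midpoint of $J$. Given a smaller factor, fix $\delta$ small and let $T\to\infty$. If the construction uses $\gamma/2$ in place of $\gamma$, the limiting equal-tailed band lies in $J$, so it needs a factor of at least $\kappa_n(\gamma/2)$.

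*The sign threshold.* Put $q(\psi)=e_2\cos\psi+e_1\sin\psi$ and $\bar\psi=\pi-\arcsin t_n(\gamma)$. Use the cone generated by $e_2$ and the $n-1$ vectors $q(\bar\psi)+\delta y_i$, where the $y_i$ are the vertices of a simplex in the span of $e_3,\dots,e_n$.

As $\delta\to0$, the law of $\theta$ tends to that of $\sin\psi$, where $\psi$ has density proportional to $\sin^{n-2}\psi$ on $[0,\bar\psi]$. This limit has density proportional to $G'$ below $t_n(\gamma)$ and to $2G'$ above it. Its unique shortest band is $[t_n(\gamma),1]$, while $q=e_2$ is admissible and gives $\theta=0$. $\square$

### A.5 Proof of Theorem 3

Let $p=3k$, with $\iota_h=1$ for $h\le2k$ and $\iota_h=-1$ otherwise. Take $\Sigma=I_2$ and
$$
C_h=\tau\iota_he_2e_2',\qquad h=1,\dots,p .
$$
The slopes are $A_h=C_h-\sum_{l<h}A_lC_{h-l}$, and the VAR is stationary for small $\tau>0$. Require a nonnegative response of variable 1 on impact and of variable 2 at horizons $1,\dots,p$. Then $F^q(\rho_0)=\{e_1\}$. Assumption 1(i) holds with $\eta=1$, and (ii) holds by Lemma 1.

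Let $\theta$ be the impact response of variable 2. Its true value is zero. Put $x=\tau\sqrt T\theta$.

*Step 1: $T\to\infty$.* By Lemma B4 it suffices to work on $D_s$ for large fixed $s$. There $\sqrt Te_2'q$ is bounded, $\sigma$ is asymptotically flat in this coordinate, and
$$
x=\tau\big(\sqrt T[\Sigma_{tr}]_{21}+\sqrt Te_2'q\big)+o(1).
$$
The impact restriction is slack. The $h$th dynamic restriction, multiplied by $\sqrt T$, is $\xi_h+\iota_hx+o(1)\ge0$, where $\xi_h$ is the derivative of $[C_h]_{21}$ in the direction $\zeta$.

The unrestricted posterior of $\xi$ converges in distribution to $N(Z,W_\tau)$ with $Z\sim N(0,W_\tau)$. Here $W_\tau$ is the asymptotic covariance of the least squares estimates of the $[C_h]_{21}$. So the posterior of $x$ converges in distribution, in the weak topology, to the law with density proportional to
$$
N(Z,W_\tau)\{\xi:\xi+\iota x\ge0\}.\tag{A.1}
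$$

*Step 2: $\tau\to0$.* At $\tau=0$ the process is white noise and the derivative of $C_h$ is that of $A_h$, so $W_\tau\to I_p$. Expression (A.1) is continuous in $(Z,W_\tau)$. It has Gaussian tails in $x$, locally uniformly, because $\iota$ takes both signs. The normalized density therefore converges in distribution, in $L^1$, to the one proportional to $\prod_h\mathsf N(Z_h+\iota_hx)$. Here $\mathsf N$ is the standard normal distribution function and the $Z_h$ are i.i.d. $N(0,1)$.

*Step 3: $k\to\infty$.* Put $f(x)=E\ln\mathsf N(Z_1+x)$. The concave functions $k^{-1}\sum_h\ln\mathsf N(Z_h+\iota_hx)$ converge in probability to $2f(x)+f(-x)$, pointwise and hence locally uniformly. The limit is strictly concave, tends to $-\infty$ in both directions, and has derivative $f'(0)>0$ at zero. Its maximizer $x^*$ is thus positive. By concavity, the law in Step 2 concentrates at $x^*$ in probability.

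Choose $a>0$ with $3\kappa a<x^*$. Take $k$ large and then $\tau$ small. With limiting probability at least $1-\delta$, the posterior gives $(x^*-a,x^*+a)$ a mass above $\max(1-\gamma/2,\gamma)$. Both bands for $x$ then lie in $[x^*-3a,x^*+3a]$, whose stretch excludes zero. $\square$

### A.6 Proof of Theorem 4

*Step 1: two cones.* Choose $c>0$ with $\|x_i\|^2+c^2<1$ for all $i$, and define the unit vectors
$$
v_i=\big(x_i',\ \sqrt{1-c^2-\|x_i\|^2},\ 0,\dots,0,\ c\big)',\qquad i\le N .
$$
Add at most $n$ further distinct unit vectors with last coordinate $c$, so that the collection spans $\mathbb R^n$. Let $\mathcal C_1$ be the cone it generates.

For $a\ge0$ in $\mathbb R^N$ with $\sum_ia_i=\bar a$, let $\mathcal C_2(a)$ be the cone generated by
$$
w_i=(1-a_i)e_n/c-v_i\quad(i\le N),\qquad e_n\pm(c/2)e_j\quad(j<n).
$$
Both cones have nonempty interior. If $b$ is a convex combination of the $v$'s, then $w_i'b=1-a_i-v_i'b$, and the other generators have positive inner product with $b$. For small $\bar a>0$, all generators have positive inner product with the average of the $v$'s, so $\mathcal C_2(a)$ is pointed.

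*Step 2: the admissible rotations.* A unit vector $q_1\in\mathcal C_1$ can be orthogonal to a nonzero element of $\mathcal C_2(a)$ only if $w_i'q_1\le0$ for some $i$. Write $q_1=b/\|b\|$ with $b$ as above, so $\|b\|\le1$. Then $v_i'q_1\ge1-a_i$, and hence $\|q_1-v_i\|^2\le2a_i$.

Conversely, if $a_i>0$, then $w_i'q_1<0$ for $q_1$ near $v_i$. The hyperplane $q_1^\perp$ then meets the interior of $\mathcal C_2(a)$.

Take $\bar a$ so small that the balls of radius $\sqrt{2\bar a}<\delta/2$ around the $v_i$ are disjoint. Let $M_i(a)$ be the uniform probability of the orthonormal pairs in $\mathcal C_1\times\mathcal C_2(a)$ whose first member lies in the $i$th ball. We have shown that $M_i(a)>0$ if and only if $a_i>0$. Each $M_i$ is continuous, since the indicator of $\mathcal C_2(a)$ converges off the boundary of the limiting cone.

The map $a/\bar a\mapsto M(a)/\sum_iM_i(a)$ thus takes the unit simplex continuously into itself and each face into itself. Such a map is onto, a standard consequence of Brouwer's theorem. Choose $a$ with image $\pi$.

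*Step 3: the VAR.* Each cone has at most $p$ facets, with $p$ depending only on $n$ and $N$. List their unit inner normals as $\nu_{1h}$ and $\nu_{2h}$, $h\le p$, repeating if necessary. Set $\Sigma=I$ and
$$
C_h=\tau(e_1\nu_{1h}'+e_2\nu_{2h}'),\qquad A_h=C_h-\sum_{l<h}A_lC_{h-l}.
$$
For small $\tau>0$, $\sum_h\|A_h\|\le\frac14$. The sign restrictions say precisely that $q_1\in\mathcal C_1$ and $q_2\in\mathcal C_2(a)$.

*Step 4: openness.* By compactness, rotations that are admissible at nearby reduced forms lie near rotations that are admissible at this one. Each restriction binds on a null set of rotations. So each of the $N$ pieces contains a rotation at which all restrictions are strict, and they remain strict nearby. The probabilities of the pieces are continuous in $\rho$ by dominated convergence. This proves (i) on a neighborhood. Since $\Pi_T^0$ concentrates at $\rho_0$, it also proves (ii). $\square$

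## B Additional Technical Lemmas

Assumption 1 holds throughout. Put $\varepsilon=T^{-1/2}$ and $g_j(\rho,q)=\phi_j(\rho)'q$. Let $L\ge1$ bound every $\|\phi_j\|$ and the Lipschitz constant of every $g_j$, for $\rho$ within distance one of $\mathcal R$ and $\|q\|\le2$. Then, for all $\zeta$,
$$
F^q(\rho)\subset K_{1+L\|\zeta\|}.\tag{B.1}
$$
For $\|\zeta\|\le\sqrt T$ this is the Lipschitz bound. Otherwise the right side is the whole sphere.

Let $q_*\in F^q(\rho_0)$ be the point in Assumption 1(i). Define the convex body
$$
B_s=\{b\in\mathbb R^n:\|b\|\le1,\ \phi_j(\rho_0)'b\ge-s\varepsilon\text{ for all }j\}.
$$
Normalize volume so that the unit ball has volume one. The sector $\{tq:0\le t\le1,\ q\in K\}$ over a set $K\subset\mathbb S$ then has volume $\sigma(K)$.

**Lemma B1.** *For all $s\ge1$, $\sigma(K_s)\le\mathrm{vol}(B_s)\le(8s)^nV$.*

*Proof.* The sector over $K_s$ lies in $B_s$, and $B_s\subset2sB_{1/2}$. The set $\frac34q_*+\frac14B_{1/2}$ lies in $B_{1/2}$, and its points have norm at least $\frac12$. It therefore lies in the sector over $K_1$, which gives $\mathrm{vol}(B_{1/2})\le4^nV$. $\square$

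**Lemma B2.** *There are $s_0\ge1$ and $c_0>0$ such that $\mu(\mathcal A\cap D_{s_0})\ge c_0V$ for large $T$.*

*Proof.* The set $\mathcal X=\{(\rho,q):\rho\in\mathcal R,\ q\in F^q(\rho)\}$ is compact. By Assumption 1(ii), there are $a>0$ and finitely many open balls covering $\mathcal X$ with the following property. Each ball has a unit direction $v$ such that, on the concentric ball of twice the radius, every $g_j$ is either positive throughout or has $\partial_vg_j\ge a$ throughout. By compactness, for large $T$ these balls also cover all pairs $(\rho_0,q)$ with $\rho_0\in\mathcal R$ and $q\in K_1$.

Put $t=(1+2L)/a$. Given $q\in K_1$, move from $(\rho_0,q)$ a distance $t\varepsilon$ in the associated direction, reaching $(\tilde\rho,\tilde q)$. Restrictions of the second kind are now at least $-\varepsilon+at\varepsilon=2L\varepsilon$. So, for large $T$, all restrictions hold within distance $2\varepsilon$ of $(\tilde\rho,\tilde q)$.

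The restrictions are homogeneous in $q$. Hence $\mathcal A$ contains the product of a unit ball in $\zeta$ and a spherical cap of radius $\varepsilon/2$. The ball lies in $\{\|\zeta\|\le t+1\}$. The center $\tilde q/\|\tilde q\|$ of the cap is within $2t\varepsilon$ of $q$.

Choose a maximal subset of $K_1$ whose points are more than $(4t+1)\varepsilon$ apart, and let $N$ be its size. Maximality gives $V\le CN\varepsilon^{n-1}$. The $N$ caps are disjoint, so the products have total measure at least $cN\varepsilon^{n-1}$. By (B.1) they lie in $D_{s_0}$ with $s_0=1+L(t+1)$. $\square$

The next lemma uses this form of the inequality of Brudnyi and Ganzburg (1973). Let $D\subset\mathbb R^N$ be a convex body, let $E\subset D$ occupy at least a fraction $\beta>0$ of its volume, and let $P$ be a polynomial of degree at most $k$. Then
$$
\sup_D|P|\le(4N/\beta)^k\sup_E|P|.\tag{B.2}
$$

**Lemma B3.** *For $s\ge1$ and $\beta>0$, there is $\kappa$ such that the following holds for large $T$ and every response. If $E\subset D_s$, $\mu(E)\ge\beta V$, and $|\theta-z|\le w$ on $E$, then $|\theta-z|\le\kappa w$ on $D_s$.*

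*Proof.* Changing the sign of $\theta$ if necessary, assume $z\ge0$. The polynomial
$$
P(\zeta,b)=\{\phi_\theta(\rho_0+\varepsilon\zeta)'b\}^2-z^2\|b\|^2
$$
has degree at most $2\bar h+4$. On the set $\{(\zeta,tq):(\zeta,q)\in E,\ 0\le t\le1\}$, it satisfies $|P|\le w(2z+w)$.

By Lemma B1, this set occupies a fraction of the convex body $\{\|\zeta\|\le s\}\times B_s$ that is bounded below in terms of $\beta,s,m,n$. By (B.2), there is a constant $M\ge1$ such that, on the whole body,
$$
|P|\le Mw(2z+w).\tag{B.3}
$$
In particular, $|\theta^2-z^2|\le Mw(2z+w)$ on $D_s$. Put $\eta_0=\eta/(4L)\le1$.

If $z\le3Mw/\eta_0^2$, then both $z$ and $|\theta|$ are bounded by a constant times $w$, and the claim follows.

Otherwise $z>w$, and (B.3) gives $|P|\le3Mwz<\eta_0^2z^2$. So $\phi_\theta'b$ does not vanish at any point of the body with $\|b\|\ge\eta_0$.

For $q\in K_s$, the segment from $q$ to $q_*$ lies in $B_s$, and its point of least norm is its midpoint. Using the restriction with $\phi_j(\rho_0)'q_*\ge\eta$, for large $T$,
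$$
\tfrac12\|q+q_*\|\ge\frac{\eta-s\varepsilon}{2L}\ge\eta_0 .
$$
The product of $\{\|\zeta\|\le s\}$ with the union of these segments is connected. Hence $\theta$ has one sign on $D_s$. That sign is positive, because $\theta\ge z-w>0$ on $E$. Therefore
$$
|\theta-z|=\frac{|\theta^2-z^2|}{\theta+z}\le3Mw.\qquad\square
$$

**Lemma B4.** *Suppose also that Assumption 2 holds, and fix $\alpha\in(0,1)$. There are a constant $C_1$ and, for large $T$, events of probability at least $1-\alpha$ on which, for each $s\ge1$,*
$$
\Pi_T(D_s^c)\le C_1/s,\qquad \Pi_T(E)\le C_1\mu(E)/V+o(1)\quad\text{for all measurable }E\subset D_s .
$$
*For fixed $s$, the $o(1)$ term is deterministic and uniform in $E$ and $\rho_0$.*

*Proof.* Choose $C$ and $\delta_T\to0$ so that the following event has probability at least $1-\alpha$. The total variation distance in Assumption 2 is at most $\delta_T$, and the quantities $\|Z_T\|$, $\|\Lambda_T\|$, $\|\Lambda_T^{-1}\|$, and $\int(1+L\|\zeta\|)^{n+1}d\Pi_T^0$ are at most $C$.

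Let $Q=\Pi_T^0\otimes\sigma$ and $Q^*=N(Z_T,\Lambda_T)\otimes\sigma$. Each section of a set $E\subset D_s$ at fixed $\zeta$ has $\sigma$-measure at most $(8s)^nV$, by Lemma B1. Therefore
$$
|Q(E)-Q^*(E)|\le\delta_T(8s)^nV.\tag{B.4}
$$
The factor $V$ keeps this approximation useful when the restrictions hold with vanishing probability.

The normal density is bounded above, and it is bounded away from zero on $\{\|\zeta\|\le s_0\}$. Lemma B2 and (B.4) give $Q(\mathcal A)\ge cV$ for large $T$. Since $\Pi_T(E)\le Q(E)/Q(\mathcal A)$, the second claim follows from (B.4).

By (B.1), an admissible pair outside $D_s$ has $1+L\|\zeta\|>s$. Using (B.1) again, together with Lemma B1,
$$
Q(\mathcal A\setminus D_s)\le8^nV\int_{\{1+L\|\zeta\|>s\}}(1+L\|\zeta\|)^n\,d\Pi_T^0\le\frac{8^nCV}{s}.
$$
Dividing by $Q(\mathcal A)$ proves the first claim. $\square$
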